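\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\calP}{\mathcal P}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\calM}{\mathcal M}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\aswto}{\stackrel{a.s.w.}{\longrightarrow}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title[Weighted cycle counts of Chinese restaurant processes]{A short proof of the functional central limit theorem for weighted cycle counts of Chinese restaurant processes}
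\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $C_{n,j}$ be the number of $j$-cycles at step $n$ of the Chinese restaurant process with parameters $\alpha\in(0,1)$ and $\theta>-\alpha$. Garza and Wang proved a functional central limit theorem for $\sum_j a_jC_{n,j}$, conditionally on the asymptotic frequencies, when $|a_{i+j}-a_i|\le Cj^\beta$ with $\beta<\alpha^2/2$. We give a short proof, based on a moment bound for a single Poissonized urn and a covariance identity for the binomial law. It requires only $|a_{i+j}-a_i|\le C(i^{\beta/2}+j^\beta)$ with $\beta<\alpha$, and the endpoint $\beta=\alpha$ cannot be included. In particular, the theorem holds whenever $|a_j|\le Cj^b$ with $b<\alpha/2$, with no assumption on the increments.
\end{abstract}

\maketitle

\section{Introduction}

The spectrum of a permutation matrix is a function of the cycle lengths, and many spectral statistics are weighted sums $\sum_j a_jC_{n,j}$ of the cycle counts. For uniform and Ewens permutations, this is the starting point of the work of Wieand \cite{Wieand} on counting functions, of Hambly et al.\ \cite{HKOS} on characteristic polynomials, and of Ben Arous and Dang \cite{BD} on general linear statistics.

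Garza and Wang \cite{GW} took up these questions for the permutations generated by the Chinese restaurant process with $\alpha\in(0,1)$ and $\theta>-\alpha$. Their main result, \cite[Theorem 3.1]{GW}, is a functional central limit theorem for weighted sums of cycle counts, conditionally on the asymptotic frequencies. It assumes that
\begin{equation}\label{eq:old}
|a_{i+j}-a_i|\le Cj^\beta\quad\text{for all } i,j\in\N,\quad\text{for some }\beta\in[0,\alpha^2/2).
\end{equation}
By Kingman's representation, this is a statement about the infinite urn scheme of Karlin \cite{Karlin}, and the substance of the proof is in the companion paper \cite{GWurn}. Functional limit theorems for particular bounded weights had been obtained by Durieu and Wang \cite{DW} and by Chebunin and Kovalevskii \cite{CK}; see also Chebunin and Zuyev \cite{CZ}. More recent work treats the fluctuations of the conditional mean \cite{Wang} and cycles of growing length \cite{GW26}. For general weights, we know of no proof other than that of \cite{GWurn}.

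The purpose of this paper is to give a short proof that uses no result of \cite{GW,GWurn}. It rests on two estimates. The first is a moment bound for the increments of one Poissonized urn. Summed over the urns, it gives both Lyapunov's condition and Kolmogorov's tightness criterion. The second bounds the change in the mean of the statistic when one ball is added, and follows from a covariance identity and the Cauchy--Schwarz inequality. It replaces the local limit analysis by which the Poissonization is removed in \cite{GWurn}.

Both estimates use the weights only through the condition
\begin{equation}\label{eq:new}
|a_{i+j}-a_i|\le C\big(i^{\beta/2}+j^\beta\big)\quad\text{for all } i,j\in\N,\quad\text{for some }\beta\in[0,\alpha),
\end{equation}
so we prove the theorem in this generality. Condition \eqref{eq:new} contains \eqref{eq:old}, with $\alpha^2/2$ improved to $\alpha$. An improvement to $\alpha/2$ was suggested in \cite[Remark 1.2(iii)]{GWurn}. Condition \eqref{eq:new} also holds, with $\beta=2b$, whenever
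\begin{equation}\label{eq:growth}
|a_j|\le Cj^b\quad\text{for all } j\in\N,\quad\text{for some } b\in[0,\alpha/2).
\end{equation}
Whether such a growth condition alone is enough was asked in \cite[Remark 1.2(iv)]{GWurn}.

\begin{remark}
The outline of the argument is not new. Poissonization of the urn scheme goes back to \cite{Karlin}. The use of high moments for tightness, followed by a random change of time, is the approach of \cite{DW}, also taken in \cite{GWurn}. The limit process and its integral representation are those of \cite{GW,GWurn}. The covariance identity is the classical Stein identity for the binomial law, and a related comparison between the derivative of the mean and the variance appears, for the number of occupied urns, in \cite[Section 5]{GHP}. Our contribution is the form of the two estimates and the shorter proof that they allow.
\end{remark}

Section \ref{sec:CRP} recalls the model. The theorem is stated and proved in Section \ref{sec:FCLT}. Sections \ref{sec:linear} and \ref{sec:char} record two consequences of the weaker assumption, for linear statistics with H\"older test functions and for the characteristic polynomial at Diophantine points of the unit circle.

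\section{Chinese restaurant processes}\label{sec:CRP}

Fix $\alpha\in(0,1)$ and $\theta>-\alpha$. The first customer opens a table. Suppose that $n$ customers occupy $k$ tables, of sizes $n_1,\dots,n_k$. The next customer joins table $i$ with probability $(n_i-\alpha)/(n+\theta)$, taking a uniformly chosen place in its cyclic order, and opens a new table with probability $(\theta+k\alpha)/(n+\theta)$. Reading the tables as cycles gives a permutation of $\{1,\dots,n\}$. We write $M_n$ for its matrix and $C_{n,j}$ for its number of $j$-cycles.

We need two classical facts, for which we refer to \cite[Chapters 2 and 3]{Pitman}. First, the proportion of customers at each table converges almost surely. Let $P_1^\downarrow\ge P_2^\downarrow\ge\cdots$ be the ranked limits, and let $\calP$ be the $\sigma$-algebra they generate. Almost surely, the limits are positive, sum to one, and satisfy
\begin{equation}\label{eq:diversity}
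\lim_{\ell\to\infty}\ell\,(P_\ell^\downarrow)^\alpha=\frac{\mathsf s_{\alpha,\theta}}{\Gamma(1-\alpha)}\in(0,\infty).
\end{equation}
The $\calP$-measurable random variable $\mathsf s_{\alpha,\theta}$ is called the $\alpha$-diversity.

The second fact is Kingman's representation. Given $\calP$, the whole sequence of partitions into tables has the same law as the sequence obtained by throwing balls independently into urns, with probability $P_\ell^\downarrow$ for urn $\ell$, and grouping together the balls that share an urn. In this description, $C_{n,j}$ is the number of urns holding exactly $j$ of the first $n$ balls.

\section{A functional central limit theorem for weighted cycle counts}\label{sec:FCLT}

For real weights $\vec a=(a_j)_{j\in\N}$, set $a_0=0$ and
\[
S_{\vec a,n}:=\sum_{j=1}^n a_jC_{n,j}.
\]
Let $N'$ be a standard Poisson process on a space $(\Omega',\P')$. Let $\calM_\alpha$ be a Gaussian random measure on $\R_+\times\Omega'$ with control measure $\alpha r^{-\alpha-1}\dd r\,\dd\P'$, independent of $\calP$. The limit process is
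\[
\calZ_\alpha(t):=\int_{\R_+\times\Omega'}\big(a_{N'(rt)}-\E'a_{N'(rt)}\big)\,\calM_\alpha(\dd r,\dd\omega'),\quad t\ge0.
\]
That is, $\calZ_\alpha$ is a centered Gaussian process with
\begin{equation}\label{eq:cov}
\Cov(\calZ_\alpha(s),\calZ_\alpha(t))=\int_0^\infty\Cov\big(a_{N'(rs)},a_{N'(rt)}\big)\,\alpha r^{-\alpha-1}\dd r.
\end{equation}
We write $X_n\aswto X$ if $\E(g(X_n)\mid\calP)\to\E(g(X)\mid\calP)$ almost surely for every bounded continuous $g$. The space $D([0,1])$ carries the $J_1$ topology.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$ and $\theta>-\alpha$, and assume \eqref{eq:new}. Then $\calZ_\alpha$ is well defined and has a continuous version on $[0,1]$, and
\begin{equation}\label{eq:main}
\left(\frac{S_{\vec a,\floor{nt}}-\E(S_{\vec a,\floor{nt}}\mid\calP)}{n^{\alpha/2}}\right)_{t\in[0,1]}\aswto\left(\frac{\mathsf s_{\alpha,\theta}}{\Gamma(1-\alpha)}\right)^{1/2}(\calZ_\alpha(t))_{t\in[0,1]}
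\end{equation}
in $D([0,1])$. In particular, this holds under either \eqref{eq:old} or \eqref{eq:growth}.
\end{theorem}

Besides Section \ref{sec:CRP} and Lyapunov's central limit theorem, the proof uses two textbook results. Rosenthal's inequality \cite{Rosenthal} states that, for $q\ge2$ and independent centered random variables $\eta_\ell$,
\[
\E\Big|\sum_\ell\eta_\ell\Big|^q\le C_q\Big(\Big(\sum_\ell\E\eta_\ell^2\Big)^{q/2}+\sum_\ell\E|\eta_\ell|^q\Big).
\]
Kolmogorov's criterion \cite[Theorem 12.3]{Billingsley} states that continuous processes $V_n$ with $V_n(0)=0$ are tight in $C([0,2])$ if $\E|V_n(t)-V_n(s)|^q\le C|t-s|^{1+\epsilon}$ for some $q,\epsilon,C>0$ and all $n,s,t$.

\subsection{Reduction to the Karlin model}

Fix numbers $p_1\ge p_2\ge\dots>0$ with $\sum_\ell p_\ell=1$ and $\ell p_\ell^\alpha\to c\in(0,\infty)$. Throw balls independently, with probability $p_\ell$ for urn $\ell$. Let $K_{k,\ell}$ be the number of balls in urn $\ell$ after $k$ throws, and set
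\[
S_k:=\sum_{\ell\ge1}a_{K_{k,\ell}},\qquad \mu_k:=\E S_k,\qquad R_k:=S_k-\mu_k,\qquad k\in\N_0.
\]
By Kingman's representation and \eqref{eq:diversity}, the convergence \eqref{eq:main} follows once we prove, for every such sequence $(p_\ell)$, that
\begin{equation}\label{eq:goal}
\big(n^{-\alpha/2}R_{\floor{nt}}\big)_{t\in[0,1]}\Rightarrow c^{1/2}(\calZ_\alpha(t))_{t\in[0,1]}\quad\text{in } D([0,1]).
\end{equation}

Increasing $\beta$ weakens \eqref{eq:new}, so we may assume that
\[
\max\{0,2\alpha-1\}<\beta<\alpha,\qquad\text{and we put}\qquad\kappa:=\alpha-\beta.
\]
Below, $q\ge2$ is an even integer and $\|\cdot\|_q$ is the $L^q$ norm. Constants $C$ may depend on $\alpha,\beta,q,\vec a$ and $(p_\ell)$. Taking $i=1$ in \eqref{eq:new} gives $|a_j|\le Cj^\beta$, so \eqref{eq:new} extends to all $i,j\in\N_0$. It has two consequences. The first is
\begin{equation}\label{eq:lip}
|a_{i+j}-a_i|\le C(1+i)^{\beta/2}j,\quad i,j\in\N_0.
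\end{equation}
For the second, let $K\in L^q$ take values in $\N_0$, and let $K^*$ be an independent copy. Then $|a_K-a_{K^*}|\le C(K^{\beta/2}+|K-K^*|^\beta)$, and Jensen's inequality gives
\begin{equation}\label{eq:conc}
\|a_K-\E a_K\|_q\le\|a_K-a_{K^*}\|_q\le C\big(\|K\|_{q/2}^{\beta/2}+\|K-\E K\|_q^\beta\big).
\end{equation}

\subsection{The Poissonized model}

Let $N$ be a standard Poisson process independent of the throws. The moment $\E(N(r)-r)^q$ is a polynomial in $r$ of degree $q/2$, and $\E N(r)^q$ is a polynomial of degree $q$ without constant term. Hence, for $r\ge0$,
\begin{equation}\label{eq:poisson}
\|N(r)-r\|_q\le C(1+r)^{1/2},\qquad \E N(r)^q\le C(r+r^q).
\end{equation}
Write $\xi(r):=a_{N(r)}-\E a_{N(r)}$. Here is the first of the two estimates.

\begin{lemma}\label{lem:urn}
For $0\le u\le v$,
\[
\E|\xi(v)-\xi(u)|^q\le C(1+v)^{\beta q/2}\min\{1,v-u\}.
\]
\end{lemma}

\begin{proof}
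By \eqref{eq:conc} and \eqref{eq:poisson}, $\|\xi(r)\|_q\le C(1+r)^{\beta/2}$. This settles the case $v-u\ge1$. If $v-u<1$, then \eqref{eq:lip}, the independence of the increments of $N$, and \eqref{eq:poisson} give
\[
\E|a_{N(v)}-a_{N(u)}|^q\le C\,\E(1+N(u))^{\beta q/2}\;\E N(v-u)^q\le C(1+u)^{\beta q/2}(v-u).
\]
Centering at most doubles the $L^q$ norm.
\end{proof}

Sums over the urns are handled by dominated convergence. Set $\psi(r):=(1+r)^\beta\min\{1,r\}$.

\begin{lemma}\label{lem:sum}
Let $f$ be continuous on $(0,\infty)$ with $|f|\le C\psi$. Then $h^{-\alpha}\sum_\ell f(hp_\ell)$ is bounded over $h>0$, and it converges to $c\int_0^\infty f(r)\alpha r^{-\alpha-1}\dd r$ as $h\to\infty$.
\end{lemma}

\begin{proof}
We have
\[
h^{-\alpha}\sum_\ell f(hp_\ell)=\int_0^\infty f\big(hp_{\lceil h^\alpha x\rceil}\big)\,\dd x.
\]
The argument of $f$ is at most $Cx^{-1/\alpha}$ for all $h>0$, and it tends to $(c/x)^{1/\alpha}$ as $h\to\infty$. The function $\psi$ is increasing, and $\psi(Cx^{-1/\alpha})$ is integrable on $(0,\infty)$ because $\beta<\alpha<1$. Apply dominated convergence and substitute $x=cr^{-\alpha}$.
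\end{proof}

The processes $(K_{N(t),\ell})_{t\ge0}$, $\ell\in\N$, are independent Poisson processes with rates $p_\ell$. Therefore
\[
X(t):=S_{N(t)}-\E S_{N(t)}=\sum_{\ell\ge1}\xi_\ell(p_\ell t),
\]
where the $\xi_\ell$ are independent copies of $\xi$. The series converges absolutely in $L^1$, since $|a_j|\le Cj$. Let $V_n$ be the function on $[0,2]$ that interpolates linearly between the values
\[
V_n(i/n):=n^{-\alpha/2}X(i),\quad i=0,\dots,2n.
\]

\begin{proposition}\label{prop:poisson}
The process $\calZ_\alpha$ is well defined and has a continuous version on $[0,2]$, and $V_n\Rightarrow c^{1/2}\calZ_\alpha$ in $C([0,2])$.
\end{proposition}

\begin{proof}
Put $\eta_{n,\ell}(t):=n^{-\alpha/2}\xi_\ell(np_\ell t)$ and $U_n(t):=\sum_\ell\eta_{n,\ell}(t)=n^{-\alpha/2}X(nt)$. Let $0\le s<t\le2$ and $\delta:=t-s$. For $0<r\le n$, we have both $1+rt\le3n$ and $1+rt\le(2/\delta)(1+r\delta)$. Hence Lemma \ref{lem:urn} gives
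\[
\E|\xi(rt)-\xi(rs)|^q\le Cn^{\beta(q/2-1)}\delta^{-\beta}\psi(r\delta).
\]
Take $r=np_\ell$, and sum over $\ell$ using Lemma \ref{lem:sum} with $h=n\delta$. We obtain, for every even $q\ge2$,
\begin{equation}\label{eq:key}
\sum_\ell\E|\eta_{n,\ell}(t)-\eta_{n,\ell}(s)|^q\le Cn^{-\kappa(q/2-1)}\delta^\kappa.
\end{equation}

\emph{Finite-dimensional distributions.} Fix $s,t\in[0,2]$. By Lemma \ref{lem:urn} with $q=2$, and since $\xi(0)=0$, the function $f(r):=\E(\xi(rs)\xi(rt))$ is continuous and $|f|\le C\psi$. So the integral \eqref{eq:cov} converges absolutely, and Lemma \ref{lem:sum} gives
\[
\Cov(U_n(s),U_n(t))=n^{-\alpha}\sum_\ell f(np_\ell)\to c\Cov(\calZ_\alpha(s),\calZ_\alpha(t)).
\]
By \eqref{eq:key} with $s=0$ and $q=4$, we have $\sum_\ell\E\eta_{n,\ell}(t)^4\to0$, which is Lyapunov's condition. By the Cram\'er--Wold device, the finite-dimensional distributions of $U_n$ converge to those of $c^{1/2}\calZ_\alpha$. The same is true of $V_n$, because \eqref{eq:key} with $q=2$ gives $\|V_n(t)-U_n(t)\|_2\le Cn^{-\kappa/2}$.

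\emph{Tightness.} Choose $q>2/\kappa$. If $s<t$ are multiples of $1/n$, then $\delta\ge1/n$. Rosenthal's inequality and \eqref{eq:key}, used with the exponents $2$ and $q$, give
\[
\E|V_n(t)-V_n(s)|^q\le C\big(\delta^{\kappa q/2}+n^{-\kappa(q/2-1)}\delta^\kappa\big)\le C\delta^{\kappa q/2}.
\]
If $s$ and $t$ lie in one cell of the grid, then by linearity $\|V_n(t)-V_n(s)\|_q\le Cn\delta\,n^{-\kappa/2}\le C\delta^{\kappa/2}$. Any interval splits into at most three intervals of these two kinds, so $\E|V_n(t)-V_n(s)|^q\le C\delta^{\kappa q/2}$ for all $s<t$. Since $\kappa q/2>1$, Kolmogorov's criterion applies. Thus $V_n$ converges in law in $C([0,2])$, and the limit is a continuous process with the finite-dimensional distributions of $c^{1/2}\calZ_\alpha$.
\end{proof}

\subsection{De-Poissonization}

The second estimate says that changing the number of balls from $i$ by about $\sqrt i$ moves the mean by only $O(i^{\beta/2})$.

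\begin{lemma}\label{lem:mean}
For $i\in\N$ and $k\in\N_0$, we have $|\mu_k-\mu_i|\le Ci^{(\beta-1)/2}|k-i|$.
\end{lemma}

\begin{proof}
Fix $m\in\N$ and an urn $\ell$, and write $p=p_\ell$. Decompose $K:=K_{m,\ell}$ as $B+I$, where $B:=K_{m-1,\ell}$ and $I$ indicates that ball $m$ falls into urn $\ell$. By the symmetry between the $m$ balls and the independence of $B$ and $I$,
\[
\Cov(a_K,K)=m\Cov(a_{B+I},I)=mp(1-p)\,\E(a_{B+1}-a_B)=m(1-p)\,\E(a_K-a_B).
\]
Since $\Var K\le\E K=mp$, inequality \eqref{eq:conc} with $q=2$ gives $\Var a_K\le C(mp)^\beta$. By the Cauchy--Schwarz inequality, $|\Cov(a_K,K)|\le C(mp)^\gamma$, where $\gamma:=(1+\beta)/2$. Our choice of $\beta$ ensures that $\alpha<\gamma<1$, so $\sum_\ell p_\ell^\gamma<\infty$. Summing over the urns, we get
\[
|\mu_m-\mu_{m-1}|\le\frac{C}{m(1-p_1)}\sum_\ell(mp_\ell)^\gamma\le Cm^{\gamma-1}.
\]
Therefore $|\mu_k-\mu_i|\le C|k^\gamma-i^\gamma|\le Ci^{\gamma-1}|k-i|$, where we used $|y^\gamma-1|\le|y-1|$ with $y=k/i$.
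\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It remains to prove \eqref{eq:goal}. Fix an even $q>2/\kappa$, and set
\[
D_i:=\max_{N(i)\le k\le N(i+1)}|R_k-X(i)|,\quad i\in\N_0.
\]
One ball changes the content of one urn by one. So \eqref{eq:lip} gives $|S_k-S_{k-1}|\le Ck^{\beta/2}$, and hence $|R_k-R_{k-1}|\le Ck^{\beta/2}$. As $N$ is independent of the throws, $\E S_{N(i)}=\E\mu_{N(i)}$, so that $X(i)-R_{N(i)}=\mu_{N(i)}-\E\mu_{N(i)}$. Consequently,
\[
D_i\le CN(i+1)^{\beta/2}\big(N(i+1)-N(i)\big)+|\mu_{N(i)}-\E\mu_{N(i)}|.
\]
The first term has $L^q$ norm at most $C(1+i)^{\beta/2}$, by the Cauchy--Schwarz inequality and \eqref{eq:poisson}. The second term vanishes for $i=0$. For $i\ge1$, its $L^q$ norm is at most $2\|\mu_{N(i)}-\mu_i\|_q\le Ci^{\beta/2}$, by Lemma \ref{lem:mean} and \eqref{eq:poisson}. It follows that
\begin{equation}\label{eq:error}
\E\Big(n^{-\alpha/2}\max_{i\le2n}D_i\Big)^q\le n^{-\alpha q/2}\sum_{i=0}^{2n}\E D_i^q\le Cn^{1-\kappa q/2}\to0.
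\end{equation}

Now let $T_k:=\max\{i\in\N_0:N(i)\le k\}$. Then $N(T_k)\le k<N(T_k+1)$, so $|R_k-X(T_k)|\le D_{T_k}$. The strong law of large numbers gives $T_k/k\to1$, and therefore
\[
\delta_n:=\sup_{t\in[0,1]}|T_{\floor{nt}}/n-t|\to0\quad\text{almost surely}.
\]
On the event $\{\delta_n\le1\}$ we have $T_n\le2n$, and
\[
\sup_{t\in[0,1]}\big|n^{-\alpha/2}R_{\floor{nt}}-V_n(t)\big|\le n^{-\alpha/2}\max_{i\le2n}D_i+\sup_{\substack{s,t\in[0,2]\\|s-t|\le\delta_n}}|V_n(s)-V_n(t)|.
\]
Both terms on the right tend to zero in probability, the first by \eqref{eq:error} and the second because $(V_n)$ is tight in $C([0,2])$. Now \eqref{eq:goal} follows from Proposition \ref{prop:poisson}.
\end{proof}

\subsection{Comparison with the earlier proof}

The proof in \cite{GWurn} has four parts. The limit process is studied through series formulas for its covariance. For the finite-dimensional distributions, the heavy urns are cut off, and the remaining sums are evaluated by integration by parts in terms of incomplete gamma functions. Tightness is a separate argument, which is the source of the restriction $\beta<\alpha^2/2$. Finally, the de-Poissonization relies on refined local limit theorems for the Poisson and binomial laws.

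Here the first three parts all come from Lemma \ref{lem:urn} and the dominated convergence in Lemma \ref{lem:sum}. No urn is cut off, and no covariance is computed. The Poissonized process is needed only at integer times, and on that grid Kolmogorov's criterion applies directly. In the last part, binomial and Poisson probabilities are never compared. The Poissonized mean is the average $\E\mu_{N(i)}$ of the original means, so the regularity of $k\mapsto\mu_k$ is all that is required.

\begin{remark}
Theorem \ref{thm:main} does not extend to $\beta=\alpha$ in \eqref{eq:new}, nor to $b=\alpha/2$ in \eqref{eq:growth}. Take $a_j=(-1)^jj^{\alpha/2}$. Then
\[
\big\|a_{N(r)}-(-1)^{N(r)}r^{\alpha/2}\big\|_2\le\big\||N(r)-r|^{\alpha/2}\big\|_2\le r^{\alpha/4},
\]
while $\Var\big((-1)^{N(r)}\big)=1-e^{-4r}$. Hence $\Var a_{N(r)}\sim r^\alpha$ as $r\to\infty$. The integral \eqref{eq:cov} with $s=t=1$ diverges, so $\calZ_\alpha(1)$ is not defined.
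\end{remark}

\section{Fluctuations of linear statistics of eigenvalues}\label{sec:linear}

Write the eigenvalues of $M_n$ as $e^{2\pi\ii x}$ with $x\in[0,1)$, and let $L_n(f)$ be the sum of $f(x)$ over the eigenvalues, counted with multiplicity. Each $j$-cycle contributes the $j$-th roots of unity. As in \cite{BD,GW}, this gives
\[
L_n(f)=n\int_0^1f(x)\,\dd x+\sum_{j=1}^na_j(f)C_{n,j},\qquad a_j(f):=\sum_{k=0}^{j-1}f(k/j)-j\int_0^1f(x)\,\dd x.
\]
It is noted in \cite[Section 4]{GW} that the growth of $a_j(f)$ can be read from the regularity of $f$, whereas no such reading of \eqref{eq:old} is apparent. By Theorem \ref{thm:main}, a bound on the growth suffices.

\begin{corollary}
Let $f:[0,1]\to\R$ be H\"older continuous with exponent $h\in(1-\alpha/2,1]$. Then \eqref{eq:main} holds with $L_{\floor{nt}}(f)$ in place of $S_{\vec a,\floor{nt}}$, and with $\calZ_\alpha$ defined by the weights $a_j(f)$.
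\end{corollary}

\begin{proof}
We have $|a_j(f)|\le j\sum_{k=0}^{j-1}\int_{k/j}^{(k+1)/j}|f(k/j)-f(x)|\,\dd x\le Cj^{1-h}$, which is \eqref{eq:growth}. The deterministic term in $L_n(f)$ disappears on centering.
\end{proof}

\section{Fluctuations of characteristic polynomials}\label{sec:char}

Since $\det(I-zM_n)=\prod_j(1-z^j)^{C_{n,j}}$, the logarithm of its modulus is a weighted sum of cycle counts with $a_j=\log|1-z^j|$. Points $z$ off the unit circle are treated in \cite[Section 5]{GW}, and the unit circle is left open in \cite[Remark 5.3]{GW}. For a fixed point of the circle, the following Diophantine condition is enough. For uniform permutations, a condition of the same kind appears in \cite{HKOS}.

\begin{corollary}
Let $z=e^{2\pi\ii\varphi}$. Assume that $\dist(j\varphi,\Z)\ge\exp(-Cj^b)$ for all $j\in\N$, for some $C>0$ and $b\in(0,\alpha/2)$. Then \eqref{eq:main} holds with $\log|\det(I-zM_{\floor{nt}})|$ in place of $S_{\vec a,\floor{nt}}$, and with $\calZ_\alpha$ defined by the weights $\log|1-z^j|$. The assumption is satisfied for Lebesgue-almost every $\varphi$.
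\end{corollary}

\begin{proof}
The bounds $4\dist(j\varphi,\Z)\le|1-z^j|\le2$ give \eqref{eq:growth}. By the Borel--Cantelli lemma, almost every $\varphi$ is irrational and satisfies $\dist(j\varphi,\Z)\ge j^{-2}$ for all large $j$. This implies the assumption.
\end{proof}

\end{document}
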